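# Common Fixed Points without Weak Continuity: A Criterion for Semigroups of Isometries on Weakly Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the semitopological semigroups whose continuous isometric actions on weakly compact convex subsets of $L^1$-spaces always have a common fixed point. They are exactly those whose continuous representations by linear isometries of Hilbert spaces have totally bounded orbits. The actions are not assumed to be affine or weakly continuous. For weakly compact convex sets in arbitrary Banach spaces, we deduce that a locally compact group has this fixed point property if and only if it is compact. We also determine the discrete semigroups for which the nonexpansive Ryll-Nardzewski theorem holds without weak continuity. For commutative or left cancellative discrete semigroups, all nonexpansive actions on such sets have fixed points exactly when there is a finitely supported left invariant mean. As applications, we obtain a fixed point free isometry of a weakly compact convex subset of $L^1[0,1]$ onto itself and, for every infinite discrete group, an explicit isometric action without common fixed points.

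## 1. Introduction

All Banach spaces below are real, and all convex sets are nonempty. Let $C$ be a subset of a Banach space. A mapping $T:C\to C$ is called *nonexpansive* if

$$\|Tx-Ty\|\le\|x-y\|,\quad\forall x,y\in C, \tag{1}$$

and an *isometry* if equality always holds. An isometry need not be affine or surjective.

Let $S$ be a semitopological semigroup, that is, a semigroup with a Hausdorff topology in which multiplication is separately continuous. We write $S^1$ for $S$ with a new identity adjoined. A *representation* of $S$ on $C$ is a family $\mathcal S=\{T(s):s\in S\}$ of self-mappings of $C$ with $T(st)=T(s)T(t)$. The adjoined identity acts as the identity mapping.

The representation is *continuous* if $s\mapsto T(s)x$ is norm continuous for each $x$. It is *distal* if

$$\inf_{s\in S}\|T(s)x-T(s)y\|>0\quad\text{whenever }x\ne y. \tag{2}$$

The *common fixed point problem* is to find $x^*\in C$ such that

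$$T(s)x^*=x^*,\quad\forall s\in S. \tag{3}$$

Sunthrayuth and Kumam [1] approximated solutions of (3), jointly with those of a cyclic system of equilibria, for amenable nonexpansive semigroups in Hilbert space. Their method rests on the fact that a left invariant mean sends each bounded orbit to a common fixed point [2]. No weak continuity of the mappings is needed for this. We ask how much of it is owed to the semigroup and how much to the norm:

*For which semigroups does weak compactness of the convex set $C$ alone make (3) solvable?*

For a nonexpansive representation on a weakly compact convex set, solutions are known to exist in the following cases.

1. $C$ has normal structure, and either the mappings are surjective isometries (Brodskii and Milman [3]) or $S$ is left reversible and the representation is continuous (Lim [4]).
2. The representation is affine and distal (Ryll-Nardzewski [5]).
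3. The mappings are weakly continuous and the representation is distal (Wiśnicki [6]). This covers every group of weakly continuous isometries.
4. The space is reflexive and $S$ is commutative (the recent theorem of [7], combined with that of Bruck [8]).

Moreover, Bader, Gelander, and Monod [9] proved that a group of isometries of a whole $L^1$-space has a fixed point whenever it has a bounded orbit. In the other direction, Alspach [10] found a fixed point free isometry of a weakly compact convex subset of $L^1[0,1]$. His isometry is not surjective, so it does not decide the question for groups.

Several neighbouring fixed point properties have been characterized in terms of $S$. Lau treated norm compact sets, and Lau and Zhang treated weakly compact sets under a weak equicontinuity condition; see their survey [11]. Very recently, Wiśnicki [12] proved Lau's conjecture for weak* continuous actions, together with a fixed point theorem for weakly continuous actions of left reversible semigroups. In all these results, the mappings are continuous in the topology that makes $C$ compact.

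In this paper, we drop that assumption and prove the following.

- **Semitopological semigroups (Theorem 8).** All continuous isometric representations on weakly compact convex subsets of $L^1$-spaces have fixed points if and only if all continuous linear isometric representations on Hilbert spaces have totally bounded orbits.
- **Locally compact groups (Corollary 9).** The same fixed point property, in all Banach spaces, is equivalent to compactness.
- **Discrete semigroups (Corollary 10).** Case 3 above holds without weak continuity if and only if every left cancellative quotient of $S^1$ is finite.
- **General nonexpansive actions (Theorem 11).** For three classes of discrete semigroups, including the commutative ones, the fixed point property is equivalent to the existence of a finitely supported left invariant mean.

In particular, normal structure in [3] and weak continuity in [6] cannot be omitted for any infinite discrete group, amenable or not. We know of no earlier counterexample even for $\mathbb Z$.

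The main step is to show that the subsets of a Gaussian space which have measure $1/2$ and increase along a suitable cone form a metric space *isometric to a weakly compact convex set*. The convex structure depends on a choice of direction, but the metric does not. Symmetries which move that direction therefore act by nonaffine isometries.

## 2. Preliminaries

Let $\gamma$ be the standard Gaussian measure on $\mathbb R$ and $\Phi$ its distribution function. We put $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=+\infty$.

Let $H$ be a Hilbert space with orthonormal basis $(e_i)_{i\in I}$. Equip $\Omega=\mathbb R^I$ with the product $\sigma$-algebra and the measure $\gamma^{\otimes I}$, and put

$$\xi(h)(\omega)=\sum_{i\in I}\langle h,e_i\rangle\,\omega_i,\quad h\in H. \tag{4}$$

We identify $h$ with its family of coordinates. A *cylinder function* is a bounded continuous function of finitely many of the variables $\xi(h)$. Cylinder functions are dense in $L^1(\Omega)$. They are also dense in the space $L^0(\Omega)$ of measurable functions, with convergence in probability. Relations between measurable functions are understood almost everywhere.

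We need two classical results.

**Lemma 1** (see [13, Chapters 2, 4, and 14]).

(i) *For every linear isometry $u:H\to H$, there is a measure preserving mapping $\theta_u:\Omega\to\Omega$ with $\xi(h)\circ\theta_u=\xi(uh)$ for all $h$. The operators $\Gamma(u)F=F\circ\theta_u$ satisfy $\Gamma(uv)=\Gamma(u)\Gamma(v)$.*

(ii) *(Cameron–Martin) Translation by $h\in H$ preserves null sets. The operator $(\tau_hF)(\omega)=F(\omega+h)$ is continuous on $L^0(\Omega)$, and $\tau_h\xi(k)=\xi(k)+\langle k,h\rangle$.*

(iii) *(Wiener chaos) The mean zero subspace of $L^2(\Omega)$ is the orthogonal sum of the symmetric tensor powers of $H$ of orders $n\ge1$. On the $n$th summand, $\Gamma(u)$ acts as $u^{\otimes n}$.*

It follows that

$$\tau_h\Gamma(u)=\Gamma(u)\tau_{u^*h}. \tag{5}$$

Indeed, both sides send $\xi(k)$ to $\xi(uk)+\langle uk,h\rangle$. Hence they agree on cylinder functions, and both are continuous on $L^0(\Omega)$.

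**Lemma 2** (Schoenberg [14]). *The kernel $\exp(-\|x-y\|_1)$ is positive definite on every $L^1$-space.*

The next lemma is an argument of DeMarr [15], and the one after it is standard in the theory of weak mixing. We include their short proofs.

**Lemma 3.** *Let $\mathcal S$ be a nonexpansive representation on a weakly compact convex set $C$. Suppose that every closed convex invariant subset of $C$ contains a nonempty norm compact set $B$ with $T(s)B=B$ for all $s$. Then $\mathcal S$ has a common fixed point.*

*Proof.* By weak compactness, there is a minimal closed convex invariant set $C_0\subset C$. Take $B\subset C_0$ as in the hypothesis, and suppose that $d=\operatorname{diam}B>0$.

The average of a finite $d/2$-net $y_1,\dots,y_n$ of $B$ is within $r=d-d/(2n)$ of every point of $B$. Therefore

$$C_1=\{x\in C_0:\|x-y\|\le r,\ \forall y\in B\} \tag{6}$$

is nonempty, closed, and convex. It is invariant because $T(s)B=B$. Thus $C_1=C_0\supset B$, which gives $d\le r$, a contradiction. So $B$ is a single point, and this point is fixed. □

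**Lemma 4.** *Let $\rho$ be a representation of $S$ by linear isometries of a Hilbert space, with an orbit that is not totally bounded. Then there is an infinite-dimensional closed invariant subspace $H_1$ such that, for every $m\ge2$, the representation $\rho^{\otimes m}$ has no nonzero fixed vector in $H_1^{\otimes m}$.*

*Proof.* Let $H_0$ be the closed span of the finite-dimensional invariant subspaces. Orbits in $H_0$ are totally bounded, so $H_1=H_0^\perp$ is nonzero. Each $\rho(s)$ maps every finite-dimensional invariant subspace onto itself, so $H_1$ is invariant. By construction, $H_1$ contains no nonzero finite-dimensional invariant subspace.

Regard a fixed vector of $H_1^{\otimes m}$ as a Hilbert–Schmidt operator $B:H_1^{\otimes(m-1)}\to H_1$. With $u=\rho(s)|_{H_1}$ and $w=u^{\otimes(m-1)}$, we have $B=uBw^*$. Hence

$$BB^*=uBB^*u^*,\qquad BB^*u=uBB^*. \tag{7}$$

If $B\ne0$, the compact operator $BB^*$ has a positive eigenvalue. Its eigenspace is finite-dimensional and, by (7), invariant. This is impossible. □

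We now give the construction. Fix a basis vector $e=e_0$, and write $\Omega=\mathbb R\times\Omega_0$, where the first coordinate is $\xi(e)$. Let $Q\subset H$ satisfy the following conditions:

(Q1) $re\in Q$ for every $r\ge0$;

(Q2) $\langle h,e\rangle\ge0$ for every $h\in Q$.

The indicators of the $Q$-increasing sets of measure $1/2$ form the metric space

$$\mathcal M(Q)=\Big\{F\in L^1(\Omega):F\in\{0,1\},\ \int F=\tfrac12,\ F\le\tau_hF\ \ \forall h\in Q\Big\}. \tag{8}$$

For $F\in L^1(\Omega)$ and measurable $f:\Omega_0\to[0,1]$, define

$$(EF)(\omega')=\int F(r,\omega')\,d\gamma(r),\qquad (Jf)(r,\omega')=\mathbf 1\{r+\Phi^{-1}(f(\omega'))>0\}. \tag{9}$$

The section of $Jf$ over $\omega'$ is the indicator of the upper half-line of measure $f(\omega')$. Since upper half-lines are nested,

$$EJf=f,\qquad\|Jf-Jg\|_1=\|f-g\|_1,\qquad Jf\le Jg\iff f\le g. \tag{10}$$

**Lemma 5.** *Assume (Q1) and (Q2). Then $K(Q):=E\mathcal M(Q)$ is a weakly compact convex subset of $L^1(\Omega_0)$ containing the constant $1/2$. Moreover, $J$ is an isometry of $K(Q)$ onto $\mathcal M(Q)$, with inverse $E$.*

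*Proof.* First, we show that

$$F=JEF,\quad\forall F\in\mathcal M(Q). \tag{11}$$

By (Q1) and Fubini's theorem, for almost every $\omega'$ we have $F(r,\omega')\le F(r',\omega')$ for almost all pairs $r<r'$. Fix such an $\omega'$, and put $B=\{r:F(r,\omega')=1\}$. For every real $a$, at least one of the sets

$$B\cap(-\infty,a),\qquad(a,\infty)\setminus B \tag{12}$$

is null. If $0<\gamma(B)<1$, take $a=-\Phi^{-1}(\gamma(B))$. The two sets then have equal measure, so both are null, and $B=(a,\infty)$ up to a null set. The cases $\gamma(B)\in\{0,1\}$ are immediate. This proves (11), which together with (10) gives the assertion about $J$.

Next, we describe $K(Q)$ by inequalities. For $\alpha\ge0$, define the continuous function

$$\psi_\alpha(p)=\Phi\big(\alpha+\Phi^{-1}(p)\big),\quad p\in[0,1]. \tag{13}$$

By (Q2), each $h\in Q$ has the form $h=\alpha e+k$ with $\alpha\ge0$ and $k\perp e$. Translation by $k$ acts on $\Omega_0$, and (9) gives

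$$\tau_hJf=\mathbf 1\{r+\alpha+\Phi^{-1}(\tau_kf)>0\}=J\big(\psi_\alpha(\tau_kf)\big). \tag{14}$$

By (10), (11), and (14), the set $K(Q)$ consists exactly of the functions $f$ with

$$0\le f\le1,\qquad\int f=\tfrac12,\qquad f\le\psi_\alpha(\tau_kf)\quad\forall\,\alpha e+k\in Q. \tag{15}$$

The constant $1/2$ satisfies (15), since $\psi_\alpha(p)\ge p$.

For $0<p<1$, we have

$$\psi_\alpha'(p)=\exp\big(-\alpha\Phi^{-1}(p)-\alpha^2/2\big), \tag{16}$$

which is nonincreasing in $p$ because $\alpha\ge0$. Thus $\psi_\alpha$ is concave. As $\tau_k$ is linear, (15) defines a convex set.

This set is norm closed by Lemma 1(ii), and hence weakly closed. It lies in the weakly compact order interval $\{0\le f\le1\}$, so it is weakly compact. □

**Lemma 6.** *Assume (Q1) and (Q2). Let $\pi$ be a continuous representation of $S$ by linear isometries of $H$ such that $\pi(s)^*Q\subset Q$ for all $s$. Then*

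$$T(s)=E\,\Gamma(\pi(s))\,J \tag{17}$$

*is a continuous isometric representation of $S$ on $K(Q)$, and*

$$JT(s)=\Gamma(\pi(s))J,\quad\forall s\in S. \tag{18}$$

*Proof.* Let $u=\pi(s)$ and $F\in\mathcal M(Q)$. Then $\Gamma(u)F$ is an indicator with integral $1/2$. For $h\in Q$, (5) gives

$$\tau_h\Gamma(u)F=\Gamma(u)\tau_{u^*h}F\ge\Gamma(u)F. \tag{19}$$

Hence $s\mapsto\Gamma(\pi(s))$ is an isometric representation on $\mathcal M(Q)$.

Since $\|\xi(h)-\xi(k)\|_2=\|h-k\|$, the mapping $s\mapsto\Gamma(\pi(s))F$ is continuous into $L^1(\Omega)$ for every cylinder function $F$. By density, it is continuous for every $F\in L^1(\Omega)$. Lemma 5 transports this representation to $K(Q)$. □

**Remark 7.** Passing from a function to the indicator of its subgraph underlies Alspach's example [10], and $JE$ is Ehrhard's symmetrization [16]. A two-variable precursor of (17) is the generalized inverse of a monotone function on $[0,1]$. It is a nonaffine surjective isometry of a norm compact convex set, which therefore has fixed points; see [17] and the introduction of [12]. The use of Gaussian spaces to turn representations into measure preserving actions is classical [18].

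## 3. Main Results

**Theorem 8.** *For a semitopological semigroup $S$, the following are equivalent.*

(i) *Every continuous isometric representation of $S$ on a weakly compact convex subset of an $L^1$-space has a common fixed point.*

(ii) *Every continuous isometric representation of $S$ on a subset of an $L^1$-space has totally bounded orbits.*

(iii) *Every continuous representation of $S$ by linear isometries of a Hilbert space has totally bounded orbits.*

*If (iii) fails on a separable Hilbert space, then (i) fails on a subset of $\{f\in L^1[0,1]:0\le f\le1\}$.*

*Proof.* First, we show that (i) implies (iii). Suppose that $\rho$ violates (iii). Take $H_1$ as in Lemma 4 and a unit vector $v\in H_1$. Put

$$H=H_1\otimes H_1,\qquad\pi(s)=\rho(s)\otimes\rho(s),\qquad e=v\otimes v. \tag{20}$$

Then $\pi$ is continuous. Extend $e$ to an orthonormal basis of $H$, and define

$$Q=\{h\in H:\langle h,\pi(s)e\rangle\ge0,\ \forall s\in S^1\}. \tag{21}$$

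Since $\langle e,\pi(s)e\rangle=\langle v,\rho(s)v\rangle^2\ge0$, condition (Q1) holds. Taking $s=1$ in (21) gives (Q2). For $h\in Q$, $t\in S$, and $s\in S^1$, we have

$$\langle\pi(t)^*h,\pi(s)e\rangle=\langle h,\pi(ts)e\rangle\ge0, \tag{22}$$

so $\pi(t)^*Q\subset Q$. By Lemmas 5 and 6, formula (17) defines a continuous isometric representation on the weakly compact convex set $K(Q)$.

Suppose that $f$ is a common fixed point. By (18), the function $Jf-1/2$ is fixed by every $\Gamma(\pi(s))$. It has mean zero and absolute value $1/2$, so one of its chaos components is nonzero. By Lemma 1(iii), that component is a fixed vector of $\rho^{\otimes2n}$ in $H_1^{\otimes2n}$ for some $n\ge1$. This contradicts Lemma 4. Hence (i) fails.

If $H_1$ is separable, then $\Omega_0$ is a countably infinite product of Gaussian lines. It is therefore isomorphic to $[0,1]$ as a measure space, which gives the last assertion of the theorem.

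Next, we show that (iii) implies (ii). Let $\mathcal S$ be a continuous isometric representation on a subset $C$ of an $L^1$-space. By Lemma 2, there is a Hilbert space generated by vectors $k_x$, $x\in C$, with

$$\langle k_x,k_y\rangle=\exp(-\|x-y\|_1),\qquad\|k_x-k_y\|^2=2-2\exp(-\|x-y\|_1). \tag{23}$$

The assignment $k_x\mapsto k_{T(s)x}$ preserves inner products, so it extends to a linear isometry $\rho(s)$. These isometries form a representation. Its orbit mappings are continuous for vectors in the span of the $k_x$, and hence for all vectors. By (iii), the set $\{k_{T(s)x}:s\in S\}$ is totally bounded. By (23), so is the orbit of $x$.

Finally, we show that (ii) implies (i). Under (ii), the closure $B$ of any orbit is compact, and $T(s)B\subset B$. An isometry of a compact metric space into itself is surjective, so $T(s)B=B$. Lemma 3 now gives a common fixed point. □

For the usual classes of groups and for all discrete semigroups, the criterion decides the problem in every Banach space. A topological group is *precompact* if, for each neighbourhood $U$ of the identity, finitely many left translates of $U$ cover it.

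**Corollary 9.** *Let $G$ be a topological group that embeds in the orthogonal group of a Hilbert space, with the strong operator topology. The following are equivalent.*

(i) *Every continuous isometric representation of $G$ on a weakly compact convex subset of a Banach space has a common fixed point.*

(ii) *The same holds in $L^1$-spaces.*

(iii) *$G$ is precompact.*

*In particular, a locally compact group satisfies (i) if and only if it is compact.*

*Proof.* Clearly (i) implies (ii). Assume (ii). Each neighbourhood of the identity contains a set $U=\{g:\|gz-z\|<\varepsilon\}$, where $z$ is a vector in a finite direct sum of copies of the given representation. By Theorem 8, the orbit of $z$ is covered by finitely many open balls of radius $\varepsilon$ with centers $g_jz$. Hence the sets $g_jU$ cover $G$.

Assume (iii), and consider a representation as in (i). Given $x$ and $\varepsilon>0$, cover $G$ by finitely many translates $g_jU$ of $U=\{g:\|T(g)x-x\|<\varepsilon\}$. The points $T(g_j)x$ form an $\varepsilon$-net of the orbit of $x$. Thus orbit closures are compact, and Lemma 3 applies.

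A locally compact group embeds in an orthogonal group through its regular representation, and it is precompact exactly when it is compact. □

**Corollary 10.** *For a discrete semigroup $S$, the following are equivalent.*

(i) *Every representation of $S$ by injective nonexpansive mappings on a weakly compact convex subset of a Banach space has a common fixed point.*

(ii) *Every distal nonexpansive representation of $S$ on such a set has a common fixed point.*

(iii) *Every isometric representation of $S$ on a weakly compact convex subset of an $L^1$-space has a common fixed point.*

(iv) *Every left cancellative quotient monoid of $S^1$ is finite.*

*Proof.* The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are clear.

Let $M$ be a left cancellative quotient of $S^1$. Then $\delta_m\mapsto\delta_{[s]m}$ defines a representation by linear isometries of $\ell^2(M)$. If $M$ is infinite, the orbit of $\delta_1$ is not totally bounded. So Theorem 8 gives (iii)$\Rightarrow$(iv).

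Assume (iv), and consider a representation as in (i). The monoid $\{T(s):s\in S^1\}$ consists of injective mappings. It is therefore left cancellative, and so finite. Each set $\{T(s)x:s\in S^1\}$ is then finite and is permuted by every $T(t)$. Lemma 3 gives (i). □

We now allow noninjective mappings. A discrete semigroup is *left reversible* if any two right ideals intersect. It satisfies *Klawe's condition* [19] if $rs=rt$ implies $sc=tc$ for some $c\in S$. Commutative semigroups have both properties.

**Theorem 11.** *Let $S$ be a discrete semigroup of one of the following kinds:*

(a) *left cancellative;*

(b) *finitely generated, left reversible, and satisfying Klawe's condition;*

(c) *commutative.*

*Then the following are equivalent.*

(i) *Every nonexpansive representation of $S$ on a weakly compact convex subset of a Banach space has a common fixed point.*

(ii) *The same holds in $L^1$-spaces.*

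(iii) *There is a finitely supported left invariant mean on $\ell^\infty(S)$.*

*Proof.* Condition (iii) is equivalent to the existence of a nonempty finite set $A\subset S$ with

$$sA=A,\quad\forall s\in S. \tag{24}$$

Indeed, the support of such a mean satisfies (24), and the uniform mean on such a set is left invariant. Under (24), Lemma 3 applies to the sets $\{T(a)x:a\in A\}$. Thus (iii)$\Rightarrow$(i)$\Rightarrow$(ii) for every semigroup. From now on, assume (ii).

*Case (a).* The left translations of $S$, together with the identity, form a left cancellative quotient of $S^1$. It is finite by Corollary 10. Hence $A=S^1a$ is finite for any $a\in S$, and injectivity gives (24).

*A reduction for cases (b) and (c).* For $s,t\in S^1$, write $s\sim t$ if $sc=tc$ for some $c\in S$. The witnesses $c$ form a right ideal, and finitely many right ideals have a common element. So finitely many such relations have a common witness, and $\sim$ is an equivalence relation.

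It is clearly compatible with left multiplication. It is also compatible with right multiplication by $r\in S$, because a witness can be chosen in $rS$. By Klawe's condition, the monoid $M=S^1/{\sim}$ is left cancellative. By Corollary 10 it is finite, and hence a group.

Choose representatives $r_g\in S^1$ for $g\in M$. It suffices to find $c\in S$ such that

$$s\,r_g\,c=r_{[s]g}\,c \tag{25}$$

for all $g\in M$ and all $s$ in a generating set of $S$. Then $A=\{r_gc:g\in M\}$ satisfies (24).

*Case (b).* Only finitely many relations $sr_g\sim r_{[s]g}$ are involved, so a common witness gives (25).

*Case (c).* For $D\subset S$, let $\langle D\rangle$ be the set of elements of $S$ that divide, in $S^1$, a nonempty finite product of elements of $D$. Then

$$st\in\langle D\rangle\iff s\in\langle D\rangle\text{ and }t\in\langle D\rangle. \tag{26}$$

Choose $D$ of least cardinality $\kappa$ with $\langle D\rangle=S$. We claim that $\kappa$ is finite.

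Suppose not, and write $D=\{d_\alpha:\alpha<\kappa\}$. The sets $S_\alpha=\langle\{d_\beta:\beta\le\alpha\}\rangle$ are proper, increasing, and cover $S$. So the function $n(s)=\min\{\alpha:s\in S_\alpha\}$ is unbounded in $\kappa$. By (26),

$$n(st)=\max\{n(s),n(t)\}. \tag{27}$$

We use a commuting family of Alspach-type mappings; compare Schechtman [20]. On $[0,1]^\kappa$, with product Lebesgue measure and coordinates $t_\alpha$, let $E_\alpha$ be the conditional expectation given $(t_\beta)_{\beta>\alpha}$. On the weakly compact convex set $\{f\in L^1:0\le f\le1,\ \int f=1/2\}$, define

$$R_\alpha f=\mathbf 1\{t_\alpha<E_\alpha f\}. \tag{28}$$

We have $E_\alpha R_\alpha=E_\alpha$ and $\|R_\alpha f-R_\alpha g\|_1=\|E_\alpha(f-g)\|_1$. Thus $R_\alpha$ is a nonexpansive self-mapping, and $R_\beta R_\alpha=R_\beta$ for $\alpha\le\beta$. For $\alpha<\beta$, the function $R_\beta f$ is an indicator fixed by $E_\alpha$, so also $R_\alpha R_\beta=R_\beta$.

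By (27), $T(s)=R_{n(s)}$ is a representation of $S$. A common fixed point would be an indicator with integral $1/2$. Since $n$ is unbounded, it would also be independent of every finite set of coordinates, and hence constant. So there is no common fixed point, contrary to (ii). This proves the claim.

Let $b$ be the product of the elements of $D$, and let $m=|M|$. Every element of $S$ divides a power of $b$. Since $b^m\sim1$, it follows that $b^{m+j}=b^j$ for some $j\ge1$. Thus $c=b^{mj}$ is idempotent, and every element of $S$ divides $c$. Consequently, $s\sim t$ implies $sc=tc$, and (25) holds. □

**Remark 12.** We do not know whether Theorem 11 holds for every discrete semigroup. For nondiscrete semigroups outside Corollary 9, the sufficiency of condition (iii) in Theorem 8 is proved only in $L^1$-spaces.

## 4. Some Applications

In this section, we make the construction explicit for an infinite discrete group $G$ and examine the method of means on it.

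Take $H=\ell^2(G)$ with the left regular representation $\pi$, and put

$$e=\delta_1,\qquad Q=\{r\delta_g:r\ge0,\ g\in G\}. \tag{29}$$

The hypotheses of Lemma 6 hold. By (15), the set $K_G:=K(Q)$ consists of the functions $f:\mathbb R^{G\setminus\{1\}}\to[0,1]$ that have integral $1/2$ and are *nondecreasing in each variable*, in the almost everywhere sense. Formula (17) gives a group of surjective isometries of $K_G$. If $G$ is countable, we may regard $K_G$ as a subset of $L^1[0,1]$.

We write $\Gamma_g=\Gamma(\pi(g))$, and we denote by $f_0$ the constant function $1/2$.

**Theorem 13.** *Let $G$ be an infinite discrete group. For every $f\in K_G$, the points $T(g)f$ converge weakly to $f_0$ as $g$ leaves finite sets, whereas*

$$\|T(g)f_0-f_0\|_1=\tfrac12,\quad\forall g\ne1. \tag{30}$$

*A subgroup of $G$ has a common fixed point in $K_G$ if and only if it is finite.*

*Proof.* If $y,z\in L^2(\Omega)$ depend on finitely many coordinates, then $\Gamma_gy$ and $z$ are independent for all but finitely many $g$. By density, $\int z\,\Gamma_gy\to\int z\int y$ for all $y,z\in L^2(\Omega)$. Taking $y=Jf$ and $z\in L^\infty(\Omega_0)$ gives the weak convergence.

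For $g\ne1$, we have $T(g)f_0=\mathbf 1\{\omega_g>0\}$, which gives (30).

A point fixed by an infinite subgroup would equal $f_0$ by the weak convergence, and this contradicts (30). Finite subgroups have fixed points by Lemma 3. □

**Corollary 14.** *There is a fixed point free isometry of a weakly compact convex subset of $L^1[0,1]$ onto itself. There is also a continuous one-parameter group of isometries of such a set without a common fixed point.*

*Proof.* For the first assertion, take $G=\mathbb Z$ in Theorem 13. The generator is

$$(Tf)\big((\omega_i)_{i\ne0}\big)=\gamma\big\{\omega_0\in\mathbb R:\ f\big((\omega_{i+1})_{i\ne0}\big)>\Phi(-\omega_1)\big\}. \tag{31}$$

For the second, apply Theorem 8 to the translation representation of $\mathbb R$ on $L^2(\mathbb R)$. □

Thus the theorem of [9] does not extend to isometries defined only on a convex subset. Weak continuity also cannot be removed from the theorem of Lau and Zhang on $L$-embedded sets [11, Theorem 3.2].

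**Remark 15.** Lemma 10 of [1] rewrites the system of equilibria studied there as a cycle of fixed point equations. For a representation, the corresponding system is

$$x_{i+1}=T(s_i)x_i\quad(i=1,\dots,M),\qquad x_{M+1}=x_1. \tag{32}$$

Let $G$ be the Grigorchuk group, which is infinite, finitely generated, amenable, and torsion [21]. By Theorem 13, each $T(s_M\cdots s_1)$ has a fixed point. Hence every system (32) is solvable in $K_G$, although (3) is not.

For a mean $\mu$ on $\ell^\infty(G)$, define $T(\mu)f\in K_G$ by $\langle T(\mu)f,z\rangle=\mu_g\langle T(g)f,z\rangle$ for all $z\in L^\infty(\Omega_0)$. A sequence of means is *left regular* if $\|l_g^*\mu_n-\mu_n\|\to0$ for every $g$, where $(l_g\varphi)(a)=\varphi(ga)$.

In Hilbert space, such averages are approximate common fixed points; this is the central estimate (101) of [1]. On $K_G$, they converge to a point that every nontrivial group element moves.

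**Theorem 16.** *Let $G$ be an infinite discrete group, and let $\{\mu_n\}$ be a left regular sequence of means on $\ell^\infty(G)$. Then, for every $f\in K_G$ and every $g\ne1$,*

$$\|T(\mu_n)f-f_0\|_1\to0,\qquad\|T(g)T(\mu_n)f-T(\mu_n)f\|_1\to\tfrac12. \tag{33}$$

*Proof.* Put $a_n=\sup_{a\in G}\mu_n(\{a\})$. For a finite set $B\subset G$ and $a\in G$,

$$1\ge\sum_{b\in B}\mu_n(\{b^{-1}a\})\ge|B|\,\mu_n(\{a\})-\sum_{b\in B}\|l_b^*\mu_n-\mu_n\|. \tag{34}$$

Since $|B|$ is arbitrary, $a_n\to0$.

For $y\in L^2(\Omega)$, let $y_n$ be the weak $\mu_n$-average of $g\mapsto\Gamma_gy$. Suppose that $y$ has mean zero and depends only on the coordinates in a finite set $A$. Then $\langle\Gamma_gy,\Gamma_{g'}y\rangle=0$ unless $g'\in gAA^{-1}$. Therefore

$$\|y_n\|_2^2=(\mu_n)_g(\mu_n)_{g'}\langle\Gamma_gy,\Gamma_{g'}y\rangle\le|A|^2a_n\|y\|_2^2\to0. \tag{35}$$

Averaging is a linear contraction, so $y_n\to0$ for every $y$ of mean zero. For $y=Jf-1/2$, we have $Ey_n=T(\mu_n)f-f_0$. This proves the first limit in (33), and the second follows from (30). □

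Finally, we show that amenability governs the existence of approximate solutions in this example. We say that $K_G$ has *approximate common fixed points* if, for every finite $B\subset G$ and every $\varepsilon>0$, some $f\in K_G$ satisfies $\|T(g)f-f\|_1<\varepsilon$ for all $g\in B$. The proof below adapts the familiar spectral gap argument for Bernoulli shifts.

**Theorem 17.** *For an infinite discrete group $G$, the set $K_G$ has approximate common fixed points if and only if $G$ is amenable.*

*Proof.* For a nonempty finite set $A\subset G$, the function $F=\mathbf 1\{\sum_{a\in A}\omega_a>0\}$ belongs to $\mathcal M(Q)$. Two centered jointly Gaussian variables with correlation $r$ have different signs with probability $\pi^{-1}\arccos r$. Hence $f=EF$ satisfies

$$\|T(g)f-f\|_1=\frac1\pi\arccos\frac{|gA\cap A|}{|A|}. \tag{36}$$

If $G$ is amenable, Følner's condition [22] makes (36) arbitrarily small on any given finite set of elements $g$.

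Conversely, let $f\in K_G$. The function $y=2Jf-1$ is a unit vector of mean zero in $L^2(\Omega)$. Expand it as $y=\sum_my_mh_m$ in the orthonormal basis of products of Hermite polynomials. Here $m$ runs over the nonzero finitely supported functions $G\to\{0,1,2,\dots\}$, and $\Gamma_gh_m=h_{gm}$, where $(gm)(a)=m(g^{-1}a)$.

Then $p=\sum_my_m^2\,m/\|m\|_1$ is a probability distribution on $G$. By the Cauchy–Schwarz inequality and (18),

$$\|gp-p\|_1\le\sum_m\big|y_{g^{-1}m}^2-y_m^2\big|\le2\|\Gamma_gy-y\|_2=4\|T(g)f-f\|_1^{1/2}. \tag{37}$$

So approximate common fixed points yield almost invariant probability distributions on $G$. By Reiter's criterion [22], $G$ is amenable. □
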